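\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\pen}{{\rm pen}}
\newcommand{\tr}{{\rm trace}}
\newcommand{\cc}{\mathfrak c}
\newcommand{\ccal}{\mathfrak c_{\rm cal}}
\newcommand{\Jt}{\widetilde J}
\newcommand{\Jb}{\overline J}
\newcommand{\hp}{\widehat\pi}
\title{An Exact Oracle Inequality for I.I.D. Paths of a Model Driven by an Arbitrary Locally Square Integrable Martingale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A function $J_0$ is to be estimated from $N$ independent paths of $dZ_t = J_0(t)d\langle M\rangle_t + dM_t$. Marie proved an oracle inequality for the penalized projection least squares estimator when $M$ is continuous and has a deterministic bracket, hence is Gaussian. We remove both conditions. For every locally square integrable martingale with observed bracket and every basis, an estimator built from clipped differences of least squares contrasts satisfies an oracle inequality with constant one in front of the bias, a variance term of order $m/N$ without logarithm, and exponential deviations. The loss is the squared $\mathbb L^2(d\langle M\rangle)$ error along a new path, capped at a level $\kappa$. We show that no estimator can do without the cap, that the variance term has the optimal order, and that penalized least squares fails in this generality. Stochastic volatility models and jump diffusions are treated as examples.
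\end{abstract}

\section{Introduction}

Projection least squares estimators are now a standard way of recovering a drift from independent copies of a process observed on a fixed interval $[0,T]$. They are studied by Comte and Genon-Catalot \cite{CGC} for diffusions, by Halconruy and Marie \cite{HM} for jump diffusions, and by Comte and Marie \cite{CM} in the presence of an explanatory process. In these models the Gram matrix is random and correlated with the noise, and the risk bounds require conditions on the process and on the basis which keep its inverse under control. In discrete time, Tu et al. \cite{TFS} use a small-ball condition on the trajectories for the same purpose. Self-normalized inequalities avoid such conditions, but they bring in the scale of the design (see Chen et al. \cite{CQRZ}).

Marie \cite{MARIE} considers $N$ independent copies of
\begin{equation}\label{marie_model}
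Z_t =\int_0^t J_0(s)d\langle M\rangle_s + M_t,\qquad t\in[0,T],
\end{equation}
where $M$ is a continuous square integrable martingale, together with nested spaces $\mathcal S_m={\rm span}\{\varphi_1,\dots,\varphi_m\}$, $m\in\mathcal M_N=\{1,\dots,m_N\}$. The main theorem of that paper, combined with its bound for a fixed $m$, shows that the penalized least squares estimator satisfies
\begin{equation}\label{marie_bound}
\E[\|\widehat J_{\widehat m,N}-J_0\|_{\langle M\rangle}^2]\leqslant
\cc\min_{m\in\mathcal M_N}\Big\{\min_{J\in\mathcal S_m}\|J-J_0\|_{\langle M\rangle}^2+\frac mN\Big\},
\qquad \|J\|_{\langle M\rangle}^2:=\int_0^TJ^2d\langle M\rangle,
\end{equation}
\emph{provided that $\langle M\rangle$ is deterministic}. This hypothesis makes the Gram matrix deterministic and $M$ Gaussian, so that the problem becomes one of Gaussian model selection \cite{BM}. In that setting, the aggregate of Bellec and Yang \cite[Theorem 3.1]{BY} achieves \eqref{marie_bound} with $\cc=1$, up to a remainder of order $1/N$.

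We ask what remains of \eqref{marie_bound} when nothing is assumed on the bracket. For $\kappa>0$, let $\ell_\kappa(J):=\E[\kappa\wedge\|J\|_{\langle M\rangle}^2]$. For every $\kappa\geqslant1$, Theorem \ref{main} provides an estimator $\Jt$ such that, for every $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{intro_bound}
\ell_\kappa(\Jt-J_0)\leqslant\min_{m\in\mathcal M_N}\Big\{\inf_{J\in\mathcal S_m}\E[\|J-J_0\|_{\langle M\rangle}^2]+\cc\,\kappa\,\frac{m+x}{N}\Big\},
\end{equation}
where $\cc$ is a numerical constant. Here $M$ is \emph{any} locally square integrable martingale whose bracket is observed, which is automatic when $M$ is continuous. The martingale may have heavy-tailed jumps. Its bracket may depend on its past, be singular, and have no finite moment. There is no stability condition on the basis, no restriction on $m_N$ and no bound on $J_0$, and the constant in front of the bias is exactly one.

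The cap is the price of this generality: without it, the worst-case risk of every estimator is infinite (Proposition \ref{lower}). The same proposition shows that $\kappa m/N$ is the right order. A new estimator is also needed, because the risk of $\widehat J_{\widehat m,N}$ can stay above $1/8$ when $J_0=0$ (Proposition \ref{failure}). When $\langle M\rangle$ is deterministic, \eqref{intro_bound} bounds the loss of \eqref{marie_bound} itself as soon as its right-hand side is less than $\kappa$. In that special case the variance term of \cite{BY} has a better constant than ours. Our constants are large, and we do not know how to compute $\Jt$ in polynomial time.

To our knowledge, the closest results free of design assumptions are of two kinds. The $\rho$-estimators of Baraud, Birg\'e and Sart \cite{BBS,BB} satisfy oracle inequalities for the Hellinger loss, which is also a bounded loss. They require a model for the law of the noise, their leading constant exceeds one, and their bounds for VC-type models contain a logarithm. In ordinary regression, Mourtada et al. \cite[Theorem C]{MVZ} obtain the leading constant one for a single linear model and a bounded regression function, with the remainder $(m\log(N/m)+x)/N$. Ordinary regression is the one-step case of our framework (see Subsection \ref{example2}).

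Several of our tools come from earlier work. Comparing two candidates through bounded functions of contrast differences is the idea of Audibert and Catoni \cite{AC} and of $\rho$-estimation. We replace their min-max rule by an optimal mixed strategy, known in voting theory as a maximal lottery \cite{FISH}; Bousquet et al. \cite{BKM} already used the minimax theorem to lower an oracle constant. Gaining a negative quadratic term from intermediate points, and using it to absorb the empirical process, comes from the star algorithm \cite{AUD} and its offset analysis \cite{LRS}. The logarithm is removed by Lemma \ref{container}. Its closest relative is the structural theorem of Clarkson et al. \cite{CWW}, which gives one exceptional set of about $dk$ indices where we use many sets of $O(k)$ indices. Its proof combines a known bound on the leverage scores of a random subsample \cite{CLM} with a PAC-Bayesian change of measure.

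The estimator is defined in Section \ref{section_estimator}. Section \ref{section_risk} contains the oracle inequality, its proof and the lower bounds. Section \ref{section_examples} gives applications.

\medskip\noindent{\bf Notations:}
\begin{itemize}
\item $[y]_a^b:=a\vee(y\wedge b)$ for $a\leqslant b$, and $y_+:=y\vee0$.
\item $|I|$ is the cardinality of a finite set $I$, and $|u|$ is the Euclidean norm of a vector $u$.
\item A superscript $i$ refers to the $i$-th path, and $\PP_NF:=N^{-1}\sum_{i=1}^NF^i$.
\item Quadratic forms on $\R^d$ are identified with symmetric matrices.
\item $\cc$ denotes a numerical constant whose value may change from line to line.
\end{itemize}

\section{A clipped least squares estimator of $J_0$}\label{section_estimator}

We work in a slightly larger model, at no extra cost. On a filtered probability space satisfying the usual conditions, let $X$ be a predictable process with values in a measurable space $E$. Let $J_0,\varphi_1,\dots,\varphi_{m_N}$ be measurable functions on $E$, the $\varphi_j$'s being linearly independent, and let
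\begin{equation}\label{model}
Z_t=\int_0^tJ_0(X_s)dA_s+M_t,\qquad \|J\|_A^2:=\int_0^TJ(X_s)^2dA_s.
\end{equation}

\begin{assumption}\label{assumption}
$M$ is a locally square integrable martingale, $A$ is a finite, predictable, nondecreasing and right-continuous process, $M_0=A_0=0$, and $A-\langle M\rangle$ is nondecreasing. Moreover, $\|J\|_A<\infty$ almost surely for $J\in\{J_0,\varphi_1,\dots,\varphi_{m_N}\}$.
\end{assumption}

The data are $N$ independent copies $(X^i,A^i,Z^i)$ of $(X,A,Z)$. Model \eqref{marie_model} corresponds to $X_t=t$ and $A=\langle M\rangle$, and $A$ is then the quadratic variation of $Z$. For $\kappa\in(0,\infty]$, set
\[
\ell_\kappa(J):=\E[\kappa\wedge\|J\|_A^2].
\]
If $J$ depends on the data, this expectation bears on a new copy of $(X,A)$ only. Note that $\ell_\kappa^{1/2}$ satisfies the triangle inequality. We will use the following consequence of Lenglart's inequality \cite[I.3.30]{JS}:
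\begin{equation}\label{null}
\text{if $Y$ is a locally square integrable martingale and $Y_0=0$, then $Y\equiv0$ a.s. on $\{\langle Y\rangle_T=0\}$.}
\end{equation}

\subsection{The two objective functions}

The least squares contrast of one path is
\[
\gamma(J):=\|J\|_A^2-2\int_0^TJ(X_s)dZ_s,\qquad J\in\mathcal S_{m_N},
\]
where the integral is defined for the $\varphi_j$'s and extended by linearity. Let $\mathbb S$ be the countable set of rational linear combinations of $\varphi_1,\dots,\varphi_{m_N}$. Fix $\kappa\in(0,\infty)$ and $\ccal>0$, and put
\[
\lambda:=\frac1{32\kappa},\qquad m(J):=\min\{m\in\mathcal M_N:J\in\mathcal S_m\},\qquad\pen(J):=\ccal\frac{m(J)}N.
\]
Two candidates $J,K\in\mathbb S$ are compared by means of
\begin{align*}
\Gamma_N(J,K)&:=\PP_N[\lambda(\gamma(J)-\gamma(K))]_{-1}^{1},\\
\Gamma_N'(J,K)&:=\PP_N[\lambda(\gamma(J)-\gamma(K))]_{-1/16}^{1/16}+\frac1{60}\PP_N(1\wedge\lambda\|J-K\|_A^2).
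\end{align*}

\subsection{The adaptive estimator}

First, let $\hp$ be a finitely supported probability measure on $\mathbb S$, with rational weights, such that
\begin{equation}\label{lottery}
\int\big(\Gamma_N(J,K)+\pen(J)\big)\hp(dJ)\leqslant\pen(K)+\frac1N\quad\text{for every }K\in\mathbb S.
\end{equation}
Second, let
\begin{equation}\label{estimator}
\Jt\in\arg\min_{J\in{\rm supp}(\hp)}\Big\{\int\Gamma_N'(J,K)\hp(dK)+\frac25\pen(J)\Big\}.
\end{equation}
In both steps we take the first solution in a fixed enumeration, so $\Jt$ is measurable. If $\Gamma_N$ were not clipped, \eqref{lottery} would be solved by the Dirac mass at a near-minimizer of $\PP_N\gamma+\pen$, that is, essentially at the estimator of \cite{MARIE}. Clipped comparisons are not transitive, and this is why a measure is needed.

\begin{lemma}\label{existence}
Under Assumption \ref{assumption}, $\hp$ exists almost surely.
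\end{lemma}

\begin{proof}
{\bf Step 1.} We show that $\gamma$ is a.s. bounded from below on $\mathcal S_{m_N}$. Let $\phi_t$ be the column vector $(\varphi_j(X_t))_{j\leqslant m_N}$, let $\Psi_t:=\int_0^t\phi_s\phi_s^*dA_s$ and $\xi_t:=\int_0^t\phi_sdM_s$, and let $\Pi_t$ be the orthogonal projector onto $\ker\Psi_t$. The process $\Pi$ is predictable. Since the kernels decrease, $[0,T]$ splits into finitely many random intervals on which $\Pi$ is constant, and $\Pi_T=\Pi_T\Pi_t$.

For every $t$ we have $\int_0^t|\Pi_t\phi_s|^2dA_s=\tr(\Pi_t\Psi_t)=0$. Using this on each of these intervals gives $\int_0^T|\Pi_s\phi_s|^2dA_s=0$. By \eqref{null}, the process $\int\Pi\phi\,dM$ vanishes, and so do its jumps $\Pi_t(\xi_t-\xi_{t-})$. Next, for rational $s<t$, the coordinates of $\Pi_s(\xi_t-\xi_s)=\int_s^t\Pi_s\phi_udM_u$ have brackets at most $\tr(\Pi_s\Psi_t)$, so they vanish a.s. on $\{\Pi_s=\Pi_t\}$. Thus $t\mapsto\Pi_T\xi_t$ is continuous, and locally constant outside a finite set. Hence $\Pi_T\xi_T=0$, which means that $\xi_T$ is in the range of $\Psi_T$. Therefore $|\int_0^TJ(X_s)dM_s|\leqslant C\|J\|_A$ on $\mathcal S_{m_N}$ for a finite random variable $C$, and $\gamma(J)\geqslant-(C+\|J_0\|_A)^2$.

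{\bf Step 2.} Map $K\in\mathbb S$ to the point of $\mathbb N^{N+1}$ with coordinates $m(K)$ and $\lfloor2N\lambda(\gamma^i(K)-\inf\gamma^i)\rfloor$, $i\leqslant N$. By Dickson's lemma \cite{DICK}, a subset of $\mathbb N^{N+1}$ has finitely many minimal elements for the coordinatewise order. So there is a finite set $\mathbb S_0\subset\mathbb S$ with the following property: for each $K\in\mathbb S$, some $K_0\in\mathbb S_0$ satisfies $m(K_0)\leqslant m(K)$ and $\lambda\gamma^i(K_0)\leqslant\lambda\gamma^i(K)+1/(2N)$ for all $i$. Then, for every $J$,
\[
\Gamma_N(J,K)-\pen(K)\leqslant\Gamma_N(J,K_0)-\pen(K_0)+\frac1{2N}.
\]
The matrix $(\Gamma_N(J,K)+\pen(J)-\pen(K))_{J,K\in\mathbb S_0}$ is antisymmetric. By von Neumann's minimax theorem, some probability measure on its rows gives every column a nonpositive average. A close enough rational approximation gives averages at most $1/(2N)$, and so satisfies \eqref{lottery}.
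\end{proof}

\section{Risk bounds and their optimality}\label{section_risk}

\begin{theorem}\label{main}
There is a numerical constant $\cc_0\geqslant1$ with the following property. Under Assumption \ref{assumption}, if $\kappa\geqslant2^{16}$ and $\ccal\geqslant\cc_0$, then for every $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{main_bound}
\ell_\kappa(\Jt-J_0)\leqslant\min_{m\in\mathcal M_N}\Big\{\inf_{J\in\mathcal S_m}\ell_{128\kappa}(J-J_0)+100\,\ccal\,\kappa\,\frac{m+x}N\Big\}.
\end{equation}
In particular,
\begin{equation}\label{main_mean}
\E[\ell_\kappa(\Jt-J_0)]\leqslant\min_{m\in\mathcal M_N}\Big\{\inf_{J\in\mathcal S_m}\E[\|J-J_0\|_A^2]+100\,\ccal\,\kappa\,\frac{m+1}N\Big\}.
\end{equation}
\end{theorem}

Since $\ell_\kappa$ increases with $\kappa$, Inequality \eqref{intro_bound} follows for every $\kappa\geqslant1$ by running the estimator at the level $\kappa\vee2^{16}$. Since $\ell_{128\kappa}\leqslant128\ell_\kappa$, the theorem also gives an oracle inequality with the same loss on both sides.

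The proof has three ingredients: a deterministic inequality satisfied by $\Jt$, a lower bound on the mean of the function appearing in it, and a deviation bound. Fix $\Jb\in\mathbb S$. For $\theta\in\mathcal S_{m_N}$, set
\[
v(\theta):=\lambda\|\theta\|_A^2,\qquad Y(\theta):=2\lambda\int_0^T\theta(X_s)dM_s,\qquad
L(\theta):=2\lambda\int_0^T\theta(X_s)(\Jb-J_0)(X_s)dA_s-Y(\theta),
\]
so that
\[
\Delta(\theta):=\lambda\big(\gamma(\Jb+\theta)-\gamma(\Jb)\big)=L(\theta)+v(\theta).
\]
For a pair $(\theta_1,\theta_2)$, set
\begin{align*}
H(\theta_1,\theta_2)&:=[\Delta(\theta_1)-\Delta(\theta_2)]_{-1/16}^{1/16}+[\Delta(\theta_2)]_{-2}^{1/8},\\
F(\theta_1,\theta_2)&:=H(\theta_1,\theta_2)+\frac1{120}[v(\theta_1)+v(\theta_2)]_0^1,\\
q(\theta_1,\theta_2)&:=v(\theta_1)+v(\theta_2)+2L(\theta_1)^2+2L(\theta_2)^2.
\end{align*}

\subsection{A deterministic inequality}

\begin{lemma}\label{basic}
There exists $K\in{\rm supp}(\hp)$ such that
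\[
\PP_NF(\Jt-\Jb,K-\Jb)+\frac25\big(\pen(\Jt)+\pen(K)\big)\leqslant\frac65\Big(\pen(\Jb)+\frac1N\Big).
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} We need two scalar inequalities. The first one is
\begin{equation}\label{scalar1}
[y-z]_{-1}^1\geqslant[y]_{-7/4}^{1/4}-[z]_{-3/4}^{5/4},\qquad y,z\in\R.
\end{equation}
Indeed, the right-hand side is at most $-1$ if $y\leqslant-7/4$ or $z\geqslant5/4$, and at most $(y-z)\wedge1$ otherwise. The second one is, for $y\in\R$ and $v\geqslant0$,
\begin{equation}\label{scalar2}
G(y,v):=[y]_{-1}^1+\frac12\Big([y]_{-7/4}^{1/4}-\Big[\frac y2-\frac v4\Big]_{-3/4}^{5/4}\Big)\geqslant\frac54[y]_{-2}^{1/8}+\frac{1\wedge v}8.
\end{equation}
As $G$ is nondecreasing in $v$, we may assume that $v\leqslant1$.
\begin{itemize}
\item If $-1\leqslant y\leqslant1/4$, nothing is clipped in $G$, and $G=5y/4+v/8$.
\item If $y\geqslant1/4$, then $G\geqslant(y\wedge1)+1/8-((y/4)\wedge(5/8))\geqslant5/16$, while the right-hand side of \eqref{scalar2} is at most $9/32$.
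\item If $y\leqslant-1$, put $z=y\vee(-2)\leqslant-1$. Then $G\geqslant-1+z/2+1/4+v/8\geqslant5z/4+v/8$.
\end{itemize}

{\bf Step 2.} Write $\Delta_J:=\Delta(J-\Jb)$, $v_J:=v(J-\Jb)$, $u_J:=\PP_N(1\wedge v_J)$ and $r:=\pen(\Jb)+1/N$. Let $\overline u$ and $\overline p$ be the $\hp$-averages of $u_J$ and $\pen(J)$. Inequality \eqref{lottery} with $K=\Jb$ reads
\[
\int\PP_N[\Delta_J]_{-1}^1\hp(dJ)+\overline p\leqslant r.
\]
Now take $K=(J'+\Jb)/2\in\mathbb S$. Then $\Delta_K=\Delta_{J'}/2-v_{J'}/4$ and $\pen(K)\leqslant\pen(J')+\pen(\Jb)$. Integrating \eqref{lottery} with respect to $\hp(dJ')$ gives
\[
\iint\PP_N\Big[\Delta_J-\Big(\frac{\Delta_{J'}}2-\frac{v_{J'}}4\Big)\Big]_{-1}^1\hp(dJ)\hp(dJ')\leqslant r.
\]
Add half of this inequality to the previous one. By \eqref{scalar1}, $\int\PP_NG(\Delta_K,v_K)\hp(dK)+\overline p\leqslant3r/2$, and then by \eqref{scalar2},
\begin{equation}\label{offset}
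\int\PP_N[\Delta_K]_{-2}^{1/8}\hp(dK)+\frac{\overline u}{10}+\frac45\overline p\leqslant\frac65r.
\end{equation}

{\bf Step 3.} For all $J,K$,
\[
\frac{u_J}2-u_K\leqslant\PP_N(1\wedge\lambda\|J-K\|_A^2)\leqslant2u_J+2u_K.
\]
The first term of $\Gamma_N'$ is antisymmetric, so the $\hp$-average of the criterion in \eqref{estimator} is at most $4\overline u/60+2\overline p/5$. The value of the criterion at $\Jt$ does not exceed this average. Hence
\[
\int\PP_N[\Delta_{\Jt}-\Delta_K]_{-1/16}^{1/16}\hp(dK)+\frac{u_{\Jt}}{120}+\frac25\pen(\Jt)\leqslant\frac{\overline u}{12}+\frac25\overline p.
\]
Adding \eqref{offset}, we obtain
\[
\int\Big(\PP_NH(\Jt-\Jb,K-\Jb)+\frac{u_{\Jt}}{120}+\frac{u_K}{60}+\frac25\big(\pen(\Jt)+\pen(K)\big)\Big)\hp(dK)\leqslant\frac65r.
\]
The integrand is at most $6r/5$ for some $K\in{\rm supp}(\hp)$, and $\PP_N[v_{\Jt}+v_K]_0^1\leqslant u_{\Jt}+u_K$.
\end{proof}

\subsection{The mean of the clipped contrast}

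Clipping destroys the martingale property. The next lemma shows that the last term of $F$ pays for the resulting bias.

\begin{lemma}\label{mean}
If $\kappa\geqslant2^{16}$, then for all deterministic $\theta_1,\theta_2\in\mathcal S_{m_N}$,
\[
\E[F(\theta_1,\theta_2)]\geqslant\lambda\big(\ell_\kappa(\Jb+\theta_1-J_0)-\ell_{128\kappa}(\Jb-J_0)\big)+2^{-14}\E[1\wedge q(\theta_1,\theta_2)].
\]
\end{lemma}

\begin{proof}
Note that $\lambda\leqslant2^{-21}$. Write $v_j,Y_j,L_j,\Delta_j$ for the values at $\theta_j$, and put
\[
B:=\lambda\|\Jb-J_0\|_A^2,\qquad U_j:=\lambda\|\Jb+\theta_j-J_0\|_A^2,\qquad\sigma:=\E[1\wedge(v_1+v_2)].
\]
Then $\Delta_j=U_j-B-Y_j\geqslant v_j-2\sqrt{v_jB}-Y_j$.

{\bf Step 1.} The process $v_j(t):=\lambda\int_0^t\theta_j(X_s)^2dA_s$ is predictable. For $r\geqslant1$, let
\[
Y_j^{(r)}:=2\lambda\int_0^T\mathbf 1_{\{v_j(s)\leqslant r\}}\theta_j(X_s)dM_s.
\]
The corresponding bracket is at most $4\lambda(r\wedge v_j)$. Together with \eqref{null}, this gives
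\begin{equation}\label{stopped}
\E[Y_j^{(r)}]=0,\qquad\E[(Y_j^{(r)})^2]\leqslant4\lambda r\sigma,\qquad Y_j^{(r)}=Y_j\ \text{a.s. on }\{v_j\leqslant r\}.
\end{equation}
Put $\zeta_j:=Y_j^{(64)}$ and $\Omega_j:=\{v_j>64,\ Y_j>v_j/4\}$. Splitting $\Omega_j$ according to $32\cdot2^l<v_j\leqslant64\cdot2^l$, we get
\begin{equation}\label{bad}
\PP(\Omega_j)\leqslant\sum_{l\geqslant1}\PP\big(Y_j^{(64\cdot2^l)}>8\cdot2^l\big)\leqslant\sum_{l\geqslant1}4\lambda\sigma2^{-l}=4\lambda\sigma.
\end{equation}

{\bf Step 2.} We claim that, almost surely,
\begin{equation}\label{pointwise}
H\geqslant\Big(\frac1{32}\wedge U_1\Big)-(4\wedge B)+\mathbf 1_{\{B>4\}}-\zeta_1-16(\zeta_1^2+\zeta_2^2)-3\cdot\mathbf 1_{\Omega_1\cup\Omega_2}.
\end{equation}
Since $-\zeta_1-16\zeta_1^2\leqslant1/64$, the right-hand side is at most $3/64-3$ on $\{B>4\}\cup\Omega_1\cup\Omega_2$, whereas $H\geqslant-33/16$. So consider the complementary event. There, for each $j$, either $v_j\leqslant64$ and $\Delta_j=U_j-B-\zeta_j$, or $v_j>64$ and $\Delta_j\geqslant v_j-4\sqrt{v_j}-v_j/4\geqslant1$. Distinguishing the cases $\Delta_2\geqslant1/8$ and $\Delta_2<1/8$ shows that $H\geqslant\min\{\Delta_1,\Delta_2+1/16,1/16\}$. Therefore
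\begin{align*}
H&\geqslant\min\Big\{U_1-B-\zeta_1,\ \frac1{16}-B-|\zeta_2|\Big\}\\
&\geqslant\Big(\frac1{32}\wedge U_1\Big)-B-\zeta_1-\Big(|\zeta_1|+|\zeta_2|-\frac1{32}\Big)_+.
\end{align*}
As $(t-1/32)_+\leqslant8t^2$, Inequality \eqref{pointwise} follows.

{\bf Step 3.} The variables $(1/32)\wedge U_1$ and $4\wedge B$ have means $\lambda\ell_\kappa(\Jb+\theta_1-J_0)$ and $\lambda\ell_{128\kappa}(\Jb-J_0)$. By \eqref{stopped} and \eqref{bad}, the last three terms of \eqref{pointwise} have total mean at least $-(8192+24)\lambda\sigma\geqslant-\sigma/240$. Thus
\[
\E[F]\geqslant\lambda\big(\ell_\kappa(\Jb+\theta_1-J_0)-\ell_{128\kappa}(\Jb-J_0)\big)+\PP(B>4)+\frac\sigma{240}.
\]
Finally, $L_j^2\leqslant8v_jB+2Y_j^2$, so $q\leqslant65(v_1+v_2)+4(\zeta_1^2+\zeta_2^2)$ on $\{B\leqslant4,\ v_1+v_2\leqslant1\}$. This gives $\E[1\wedge q]\leqslant\PP(B>4)+66\sigma$, and $66\cdot240\leqslant2^{14}$.
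\end{proof}

\subsection{A deviation inequality without logarithm}

In this subsection $\theta$ ranges over $\R^d$. Given a nonnegative quadratic form $q$, call a function $f$ \emph{$q$-admissible} if $f=\psi\circ(L+Q)$, where $L$ is a linear form with $L^2\leqslant q$, $Q$ is a quadratic form with $|Q|\leqslant q$, and $\psi:\R\to[-2,2]$ is nondecreasing and $1$-Lipschitz with $\psi(0)=0$. In a family $(f_i)$ of such functions, $\psi$ is deterministic and does not depend on $i$.

\begin{proposition}\label{deviation}
Let $(q_i,f_i)_{i\leqslant N}$ be i.i.d., with $f_i$ $q_i$-admissible. For every $\eta\in(0,1]$, there is a constant $\cc_\eta$, depending only on $\eta$, such that for every $x>0$, with probability at least $1-e^{-x}$,
\[
\frac1N\sum_{i=1}^Nf_i(\theta)\geqslant\E[f_1(\theta)]-\eta\,\E[1\wedge q_1(\theta)]-\cc_\eta\frac{d+x}N\quad\text{for all }\theta\in\mathbb Q^d.
\]
\end{proposition}

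A direct VC argument would give $d\log(N/d)$ in place of $d$. We avoid this loss through two deterministic lemmas. In both, the $(q_i,f_i)$ are fixed, $k\geqslant d$ is a real number, and
\[
D(\theta):=\sum_{i=1}^N1\wedge q_i(\theta).
\]

\begin{lemma}\label{container}
Let $\Theta$ be a finite subset of $\{D\leqslant k\}$. There is a set $I\subset\{1,\dots,N\}$ such that at least $e^{-5d}|\Theta|$ elements $\theta$ of $\Theta$ satisfy
\begin{equation}\label{contained}
|I|+\sum_{i\notin I}q_i(\theta)\leqslant66k.
\end{equation}
\end{lemma}

\begin{proof}
Choose a positive definite form $q_0$ such that $q_0\leqslant d$ on $\Theta$, and let $p:=d/(2k)\leqslant1/2$. For $R\subset\{1,\dots,N\}$ and $w\in\R^d$, put
\[
V_R:=q_0+\sum_{i\in R}q_i,\qquad\tau_i(R):=\tr(V_R^{-1}q_i),\qquad I(R,w):=\{i:\tau_i(R)>1\text{ or }q_i(w)>1\}.
\]
Let $\mu$ be the law of $(R,w)$ when each index belongs to $R$ independently with probability $p$ and, given $R$, $w\sim\mathcal N(0,V_R^{-1})$. By averaging over $\Theta$, it suffices to prove that for each $\theta\in\Theta$, the event $\mathcal A$ that $I(R,w)$ satisfies \eqref{contained} has $\mu(\mathcal A)\geqslant e^{-5d}$.

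Fix $\theta$ and let $\mathcal U:=\{i:q_i(\theta)\leqslant1\}$, so that $|\mathcal U^c|+\sum_{i\in\mathcal U}q_i(\theta)=D(\theta)\leqslant k$. Define $\mu_\theta$ like $\mu$, except that only the indices of $\mathcal U$ may enter $R$, and that $w\sim\mathcal N(\theta,V_R^{-1})$ given $R$. The Kullback--Leibler divergence is
\begin{equation}\label{KL}
{\rm KL}(\mu_\theta,\mu)=|\mathcal U^c|\log\frac1{1-p}+\frac12\Big(q_0(\theta)+p\sum_{i\in\mathcal U}q_i(\theta)\Big)\leqslant2pk+\frac d2=\frac{3d}2.
\end{equation}

Expectations are now taken under $\mu_\theta$. If $i\notin R$ and the $a_j$'s are the eigenvalues of $V_R^{-1/2}q_iV_R^{-1/2}$, then
\[
\tau_i(R\cup\{i\})=\sum_j\frac{a_j}{1+a_j}\geqslant\frac{\tau_i(R)}{1+\tau_i(R)}.
\]
So $1\wedge\tau_i(R)\leqslant2\tau_i(R\cup\{i\})$, which is also true if $i\in R$. For $i\in\mathcal U$, the set $R\cup\{i\}$ is independent of the event $\{i\in R\}$, hence $p\,\E[\tau_i(R\cup\{i\})]=\E[\mathbf 1_{\{i\in R\}}\tau_i(R)]$. Since $\sum_{i\in R}\tau_i(R)\leqslant d$,
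\[
\E\Big[\sum_{i=1}^N1\wedge\tau_i(R)\Big]\leqslant|\mathcal U^c|+\frac{2d}p\leqslant5k.
\]
Given $R$, the means of $q_i(w-\theta)$ and $q_i(w)$ are $\tau_i(R)$ and $q_i(\theta)+\tau_i(R)$. By Jensen's inequality, $\E[D(w)]\leqslant6k$, and so $I=I(R,w)$ satisfies $\E[|I|]\leqslant11k$. Moreover,
\[
\E\Big[\sum_{i\notin I}q_i(\theta)\Big]\leqslant2\E[D(w)]+2\E\Big[\sum_{i:\tau_i(R)\leqslant1}q_i(w-\theta)\Big]\leqslant22k.
\]
By Markov's inequality, $\mu_\theta(\mathcal A)\geqslant1/2$. The data processing inequality gives $\mu_\theta(\mathcal A)\log(1/\mu(\mathcal A))\leqslant{\rm KL}(\mu_\theta,\mu)+\log2$. With \eqref{KL}, we get $\log(1/\mu(\mathcal A))\leqslant3d+2\log2\leqslant5d$.
\end{proof}

\begin{lemma}\label{entropy}
Write $f(\theta):=(f_i(\theta))_{i\leqslant N}$ and let $\varepsilon\in(0,1]$. If $\Theta\subset\{D\leqslant k\}$ and $|f(\theta)-f(\theta')|>\varepsilon\sqrt k$ for all distinct $\theta,\theta'\in\Theta$, then $|\Theta|\leqslant(\cc/\varepsilon)^{\cc d}$.
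\end{lemma}

\begin{proof}
We may assume that $\Theta$ is finite. Take $I$ from Lemma \ref{container}, let $\Theta'$ be the set of $\theta\in\Theta$ satisfying \eqref{contained}, and put $W:=\sum_{i\notin I}q_i$ and $\delta:=\varepsilon^2/2400$. By the usual volume argument, $\Theta'\subset\{W\leqslant66k\}$ splits into at most $(5/\delta)^d$ cells within which $W(\theta-\theta')\leqslant66\delta^2k$.

By polarization, $|Q_i|\leqslant q_i$ implies $|Q_i(\theta)-Q_i(\theta')|^2\leqslant q_i(\theta-\theta')q_i(\theta+\theta')$. Since $\psi$ is $1$-Lipschitz and bounded by $2$,
\[
|f_i(\theta)-f_i(\theta')|^2\leqslant2q_i(\theta-\theta')+8\sqrt{q_i(\theta-\theta')q_i(\theta+\theta')}.
\]
If $\theta$ and $\theta'$ are in the same cell, the Cauchy--Schwarz inequality bounds the sum of these terms over $i\notin I$ by $66k(2\delta^2+16\delta)\leqslant\varepsilon^2k/2$. So distinct points of a cell satisfy
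\begin{equation}\label{separated}
\sum_{i\in I}|f_i(\theta)-f_i(\theta')|^2>\frac{\varepsilon^2k}2\geqslant\frac{\varepsilon^2|I|}{132}.
\end{equation}
If $I$ is empty, each cell has at most one point. Otherwise, we use Warren's bound: $n\geqslant d$ polynomials of degree at most $2$ on $\R^d$ have at most $(16en/d)^d$ sign patterns \cite[Corollary 2.1]{GJ}. This number is less than $2^n$ for $n=9d$. Hence the functions $i\mapsto L_i(\theta)+Q_i(\theta)$, indexed by $\theta$, form a VC-subgraph class of index at most $9d$. So do the functions $i\mapsto f_i(\theta)$, because each set $\{\psi>t\}$ is an open half-line, the empty set or $\R$. A $[-2,2]$-valued class of index $V$ has $\mathbb L^2(P)$ covering numbers at most $(\cc/\varepsilon)^{\cc V}$ at scale $\varepsilon$, for every probability measure $P$ \cite[Theorem 2.6.7]{VW}. Taking $P$ uniform on $I$, we see from \eqref{separated} that each cell has at most $(\cc/\varepsilon)^{\cc d}$ points. Thus $|\Theta|\leqslant e^{5d}(5/\delta)^d(\cc/\varepsilon)^{\cc d}$.
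\end{proof}

\begin{proof}[Proof of Proposition \ref{deviation}]
All suprema are over $\mathbb Q^d$. Put $g_i:=1\wedge q_i$, and let $(\epsilon_i)$ be independent symmetric signs, independent of everything else.

{\bf Step 1.} Work conditionally on $(q_i,f_i)_{i\leqslant N}$. Since $|f_i|\leqslant2\sqrt{g_i}$, the set $\{f(\theta):D(\theta)\leqslant k\}$ lies in the ball of radius $2\sqrt k$, and it contains $0$. By Lemma \ref{entropy}, its entropy integral is at most $\cc\sqrt{kd}$. The tail form of Dudley's inequality \cite[Theorem 8.1.6]{VER} bounds the oscillation of a Rademacher process by $\cc(\text{entropy integral}+u\cdot\text{diameter})$ with probability at least $1-2e^{-u^2}$. So, for $k\geqslant d$,
\[
\PP\Big(\sup_{D(\theta)\leqslant k}\sum_i\epsilon_if_i(\theta)>\cc\sqrt{k(d+x)}\Big)\leqslant e^{-x}.
\]
Apply this with $k_j=2^jd$ and with $x+j+1$ in place of $x$, for all $j\geqslant0$. Every $\theta$ satisfies $D(\theta)\leqslant k_j\leqslant2D(\theta)+d$ for some $j$. Moreover, $\cc\sqrt{k_j(d+x+j+1)}-\eta k_j/8$ is at most a multiple of $d+x$ depending only on $\eta$. Therefore, for some $C$ depending only on $\eta$, the variable
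\[
\mathcal R(f):=\sup_\theta\sum_i\Big(\epsilon_if_i(\theta)-\frac\eta4g_i(\theta)\Big)
\]
satisfies $\PP(\mathcal R(f)>C(d+x))\leqslant e^{-x}$ for all $x>0$. It follows that
\begin{equation}\label{mgf}
\E[e^{\mathcal R(f)/(2C)}]\leqslant2e^{d/2}.
\end{equation}
The functions $\eta g_i/2$ are $q_i$-admissible too, so \eqref{mgf} also holds for $\mathcal R(\eta g/2)$.

{\bf Step 2.} Let $\Sigma:=\sup_\theta\sum_i(\E[f_i(\theta)-\eta g_i(\theta)]-f_i(\theta))$ and $h_i:=f_i-\eta g_i/2$. With primes denoting an independent copy of the sample, $\Sigma$ is at most the conditional mean, given the original sample, of
\[
\sup_\theta\sum_i\Big(h_i'(\theta)-h_i(\theta)-\frac\eta2\big(g_i(\theta)+g_i'(\theta)\big)\Big).
\]
The law of this variable does not change if each $h_i'-h_i$ is multiplied by $\epsilon_i$. It is then bounded by a sum of four variables, each distributed as $\mathcal R(f)$ or $\mathcal R(\eta g/2)$. By \eqref{mgf} and the inequalities of Jensen and H\"older, $\E[e^{\Sigma/(8C)}]\leqslant2e^{d/2}$. Markov's inequality ends the proof.
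\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $m$ achieve the minimum in \eqref{main_bound}. By dominated convergence, $J\mapsto\ell_{128\kappa}(J-J_0)$ is continuous on $\mathcal S_m$, so some $\Jb\in\mathbb S\cap\mathcal S_m$ achieves its infimum up to $\kappa/N$.

For $m\leqslant m'\leqslant m_N$, the function $F$ is a sum of three $q$-admissible functions on the space $\mathcal S_{m'}\times\mathcal S_{m'}$, of dimension $2m'$. Apply Proposition \ref{deviation} to each of them, with $\eta=2^{-14}/3$ and with $x+m'+1$ in place of $x$. Note that $3\sum_{m'\geqslant1}e^{-m'-1}\leqslant1$. By Lemma \ref{mean}, with probability at least $1-e^{-x}$, all $J,K\in\mathbb S$ satisfy
\[
\PP_NF(J-\Jb,K-\Jb)\geqslant\lambda\big(\ell_\kappa(J-J_0)-\ell_{128\kappa}(\Jb-J_0)\big)-\cc_1\frac{m+m(J)+m(K)+x}N,
\]
where $\cc_1:=12\cc_\eta$ and we used $m'=m\vee m(J)\vee m(K)$. Put $\cc_0:=1\vee(5\cc_1/2)$. Take $J=\Jt$, and take $K$ from Lemma \ref{basic}. The penalties on the left-hand side of that lemma absorb $\cc_1(m(\Jt)+m(K))/N$, and so
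\[
\lambda\big(\ell_\kappa(\Jt-J_0)-\ell_{128\kappa}(\Jb-J_0)\big)\leqslant\cc_1\frac{m+x}N+\frac65\cdot\frac{\ccal m+1}N\leqslant3\ccal\frac{m+x}N.
\]
Multiplying by $32\kappa$ gives \eqref{main_bound}. Integrating in $x$ gives \eqref{main_mean}.\qed

\subsection{Lower bounds}

Both results below hold in Model \eqref{marie_model}, with $M$ continuous and square integrable, and with continuous $\varphi_j$'s which are orthonormal in $\mathbb L^2([0,T],dt)$.

\begin{proposition}\label{lower}
Let $N\geqslant2$ and $m\leqslant N$, and let $\varphi_1,\dots,\varphi_m$ be supported in disjoint intervals. For every $\kappa\in(0,\infty)$, there is a martingale $M$ such that every estimator $\widehat J$ satisfies
\[
\max_{J_0=\pm\varphi_1\pm\dots\pm\varphi_m}\E[\ell_\kappa(\widehat J-J_0)]\geqslant\frac{\kappa m}{8N}.
\]
Consequently, the supremum of $\E[\ell_\infty(\widehat J-J_0)]$ over these $J_0$ and over all $M$ is infinite.
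\end{proposition}

\begin{proof}
Call the intervals $I_1,\dots,I_m$ and put $I_0=\emptyset$. Let $\iota\in\{0,\dots,m\}$ be drawn at time $0$, independently of a Brownian motion $W$, with $\PP(\iota=j)=1/N$ for $j\geqslant1$. Take $M=\sqrt\kappa\int\mathbf 1_{I_\iota}dW$ and $J_0=\sum_j\epsilon_j\varphi_j$, with independent symmetric signs $\epsilon_j$. Then
\[
\ell_\kappa(\widehat J-J_0)=\frac\kappa N\sum_{j=1}^m1\wedge\int_{I_j}(\widehat J-\epsilon_j\varphi_j)^2dt.
\]
With probability $(1-1/N)^N\geqslant1/4$, no path has $\iota^i=j$. On that event the data do not depend on $\epsilon_j$, and the $j$-th term of the sum equals $1$ for at least one value of $\epsilon_j$. So this term has mean at least $1/8$. For the last claim, use $\ell_\infty\geqslant\ell_\kappa$ and let $\kappa\to\infty$.
\end{proof}

\begin{proposition}\label{failure}
Let $N\geqslant2$, $m_N=N$, $T=3$ and $J_0=0$, and let $\widehat J_{\widehat m,N}$ minimize $\PP_N\gamma+\pen$. For every $\ccal>0$, there are a basis and a martingale $M$ with bounded bracket such that $\E[\ell_1(\widehat J_{\widehat m,N}-J_0)]\geqslant1/8$.
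\end{proposition}

\begin{proof}
Let $\varphi_1,\dots,\varphi_{N-1}$ vanish outside $[0,1]$. Let $\varphi_N$ vanish on $[0,1]$ and be a nonzero constant on $[2,3]$. Let $W,W'$ be independent Brownian motions, $a>\ccal N$, and $\rho:=\inf\{u\geqslant1:W_u'\geqslant\sqrt{au}\}$. By the law of the iterated logarithm, $\rho$ is finite, so $\PP(\rho\leqslant n)^N\geqslant1/2$ for some $n$. Take $M_t:=W_{t\wedge1}+W'_{\rho\wedge(n(t-2)_+)}$.

The minimum of $\PP_N\gamma$ on $\mathcal S_m$ is $-N^{-1}\sum_{j\leqslant m}\xi_j^2$, where $\xi_1,\dots,\xi_{N-1}$ are i.i.d. standard Gaussian variables built from the $W^i$'s, and
\[
\xi_N^2=\Big(\sum_iW'^{\,i}_{\rho^i\wedge n}\Big)^2\Big/\sum_i(\rho^i\wedge n).
\]
The event that all $\rho^i\leqslant n$ is independent of $\xi_1,\dots,\xi_{N-1}$. On this event $\xi_N^2\geqslant a$, hence $\widehat m=N$ and $\ell_1(\widehat J_{\widehat m,N})\geqslant N^{-1}\sum_{j<N}1\wedge\xi_j^2$. Since $\E[1\wedge\xi_1^2]\geqslant1/2$, the risk is at least $(N-1)/(4N)\geqslant1/8$.
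\end{proof}

In the same situation, the risk of $\Jt$ is $O(1/N)$ by \eqref{main_mean}.

\subsection{The uncapped loss}

The cap can be removed under a lower bound of small-ball type. Let $r_x$ be the right-hand side of \eqref{main_bound} with $\ell_\infty$ in place of $\ell_{128\kappa}$.

\begin{corollary}\label{uncapped}
In the setting of Theorem \ref{main}, suppose that $\ell_\kappa\geqslant a(1\wedge\ell_\infty)$ on $\mathcal S_{m_N}$ for some $a\in(0,1]$. If $4r_x<a$, then $\ell_\infty(\Jt-J_0)\leqslant9r_x/a$ with probability at least $1-e^{-x}$.
\end{corollary}

\begin{proof}
Take $J\in\mathcal S_{m_N}$ with $\ell_\infty(J-J_0)\leqslant r_x$. On the event \eqref{main_bound}, $\ell_\kappa(\Jt-J)\leqslant4r_x<a$, so $\ell_\infty(\Jt-J)\leqslant4r_x/a$. The triangle inequality concludes.
\end{proof}

One can also keep the guarantee of \cite{MARIE}, or that of \cite{BY}, unchanged when the bracket is deterministic, and still cover all other brackets.

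\begin{corollary}\label{hybrid}
Consider Model \eqref{marie_model} with $M$ continuous, $N\geqslant2$, and $\kappa,\ccal$ as in Theorem \ref{main}. Let $\widehat J$ be an estimator satisfying \eqref{marie_bound}, with a fixed constant, whenever $\langle M\rangle$ is deterministic. Put $J^\star:=\widehat J$ if $\langle Z^1\rangle=\dots=\langle Z^N\rangle$, and $J^\star:=\Jt$ otherwise. Then $J^\star=\widehat J$ when $\langle M\rangle$ is deterministic and, for every $M$,
\[
\E[\ell_\kappa(J^\star-J_0)]\leqslant\cc'\min_{m\in\mathcal M_N}\Big\{\inf_{J\in\mathcal S_m}\ell_\infty(J-J_0)+\frac{\kappa m}N\Big\},
\]
where $\cc'$ depends only on $\ccal$ and on the constant in \eqref{marie_bound}.
\end{corollary}

\begin{proof}
By \eqref{main_mean}, only the event where all the brackets coincide matters. It is negligible if the law of $\langle M\rangle$ has no atom. Otherwise, let $\alpha$ be an atom of largest mass $p$. The other atoms have mass at most $1/2$, so they contribute at most $\kappa2^{1-N}\leqslant\kappa/N$. Next, $\ell_\kappa(J)\leqslant\kappa(1-p)+p\|J\|_\alpha^2$ and $(1-p)p^N\leqslant1/N$. By the Dambis--Dubins--Schwarz theorem, $M^i=W^i_{\langle M^i\rangle}$ for independent Brownian motions $W^i$ on an enlarged space. When all the brackets equal $\alpha$, the data thus coincide with a sample driven by the martingales $W^i_\alpha$, to which \eqref{marie_bound} applies. It remains to note that $p\|J-J_0\|_\alpha^2\leqslant\ell_\infty(J-J_0)$.
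\end{proof}

\section{Application to models with a random bracket}\label{section_examples}

In this section, $\kappa=2^{16}$ and $\ccal=\cc_0$.

\subsection{Example 1: drift estimation under stochastic volatility}

Suppose that we observe $N$ independent copies of a positive price process
\[
dS_t=S_t(b_0(t)dt+\sigma_tdW_t),
\]
where $b_0$ and the $\varphi_j$'s belong to $\mathbb L^2([0,T],dt)$, and $\sigma$ is positive, continuous and adapted. In \cite{MARIE}, $b_0$ is estimated when $\sigma$ is constant. Here $\sigma$ may be fractional and may be correlated with $W$. It is read from the quadratic variation of $\log S$, and \eqref{model} holds with
\[
X_t=t,\qquad J_0=b_0,\qquad Z=\int\frac{dS}{\sigma^2S},\qquad A=\int\frac{dt}{\sigma^2},\qquad M=\int\frac{dW}\sigma.
\]
So Theorem \ref{main} applies with no further condition.

To get a bound for the norm $\|.\|_2$ of $\mathbb L^2([0,T],dt)$, assume that $\PP(\sigma_t\leqslant\overline\sigma)\geqslant1/2$ and $\E[\sigma_t^{-2}]\leqslant\beta$ for all $t$. Then $\ell_\infty(J)\leqslant\beta\|J\|_2^2$. For $J\neq0$, the variable $U:=\|J\|_2^{-2}\int_0^TJ(t)^2\mathbf 1_{\{\sigma_t\leqslant\overline\sigma\}}dt$ lies in $[0,1]$ and has mean at least $1/2$, and $\kappa\wedge\|J\|_A^2\geqslant U(\kappa\wedge(\|J\|_2^2/\overline\sigma^2))$. Hence, for any basis, with probability at least $1-e^{-x}$,
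\[
(\kappa\overline\sigma^2)\wedge\|\Jt-b_0\|_2^2\leqslant2\overline\sigma^2\min_{m\in\mathcal M_N}\Big\{\beta\min_{J\in\mathcal S_m}\|J-b_0\|_2^2+\cc\frac{m+x}N\Big\}.
\]

\subsection{Example 2: jump diffusions and discrete-time models}\label{example2}

Let $V$ be a solution on $[0,T]$ of $dV_t=b_0(X_t)dt+\sigma(X_t)d\mathcal L_t$, where $X_t=(t,V_{t-})$ and $\mathcal L$ is a centered L\'evy process with $\E[\mathcal L_1^2]\leqslant1$. Suppose that $b_0$, the $\varphi_j$'s and the known function $\sigma>0$ are continuous. Then \eqref{model} holds with $J_0=b_0$, $Z=\int\sigma(X)^{-2}dV$ and $A=\int\sigma(X)^{-2}dt$. Theorem \ref{main} bounds the loss
\[
\E\Big[\kappa\wedge\int_0^T\frac{(\Jt-b_0)(X_t)^2}{\sigma(X_t)^2}dt\Big]
\]
along a new path. No transition density and no bound on an inverse Gram matrix is needed.

Finally, take an integer $T$ and $A_t=\lfloor t\rfloor$. This gives independent copies of $Y_n=J_0(X_n)+\varepsilon_n$, $1\leqslant n\leqslant T$, where $X_n$ is determined by the past and $(\varepsilon_n)$ is a martingale difference sequence with conditional variances at most $1$. The case $T=1$ is random design regression, with arbitrary design and with no bound on the regression function.

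\begin{thebibliography}{99}
\bibitem{AUD} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NIPS}, 2007.
\bibitem{AC} J.-Y. Audibert and O. Catoni. Robust linear least squares regression. \emph{Ann. Statist.} 39, 2011.
\bibitem{BB} Y. Baraud and L. Birg\'e. Rho-estimators revisited: general theory and applications. \emph{Ann. Statist.} 46, 2018.
\bibitem{BBS} Y. Baraud, L. Birg\'e and M. Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 2017.
\bibitem{BY} P. C. Bellec and D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. \emph{ICML}, 2020. arXiv:1905.12517.
\bibitem{BM} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 2001.
\bibitem{BKM} O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. \emph{COLT}, 2019.
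\bibitem{CQRZ} F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
\bibitem{CWW} K. L. Clarkson, R. Wang and D. P. Woodruff. Dimensionality reduction for Tukey regression. \emph{ICML}, 2019. arXiv:1905.05376.
\bibitem{CLM} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{CGC} F. Comte and V. Genon-Catalot. Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. \emph{Ann. Statist.} 48, 2020.
\bibitem{CM} F. Comte and N. Marie. Nonparametric estimation in SDE models involving an explanatory process. arXiv:2507.06098, 2025.
\bibitem{DICK} L. E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. \emph{Amer. J. Math.} 35, 1913.
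\bibitem{FISH} P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. \emph{Rev. Econom. Stud.} 51, 1984.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18, 1995.
\bibitem{HM} H. Halconruy and N. Marie. On a projection least squares estimator for jump diffusion processes. arXiv:2210.13164, 2022.
\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd edition. Springer, 2003.
\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{MARIE} N. Marie. Nonparametric estimation for i.i.d. paths of a martingale driven model with application to non-autonomous financial models. arXiv:2110.15637, 2021.
\bibitem{MVZ} J. Mourtada, T. Va\v{s}kevi\v{c}ius and N. Zhivotovskiy. Distribution-free robust linear regression. \emph{Math. Stat. Learn.} 4, 2021. arXiv:2102.12919.
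\bibitem{TFS} S. Tu, R. Frostig and M. Soltanolkotabi. Learning from many trajectories. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{VER} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
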